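\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[An averaging proof of the strong restricted isometry property]{An Averaging Proof of the Strong Restricted Isometry Property of Bernoulli Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix has the strong restricted isometry property (SRIP) if it preserves the norms of sparse vectors up to constant factors, even after an adversary erases a fixed fraction of its rows. R.~Lu showed that Bernoulli random matrices have this property with high probability. We give a short, self-contained proof of that theorem, with the same probability bound and with absolute constants. The proof uses no net and does not count erasure patterns. One product dominates all erasure patterns at once, and one average over a ball passes from a fixed vector to all sparse vectors. The robust Johnson--Lindenstrauss lemma follows from the same computation. Combined with Szarek's inequality, the method reaches every erasure ratio below $1/2$, which is the optimal range.
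\end{abstract}

\keywords{Compressed sensing, Bernoulli random matrices, strong restricted isometry property, Jensen's inequality.}

\maketitle

\section{Introduction}

\subsection{Background on Compressed Sensing}

Suppose that a receiver must determine a signal $u\in\R^m$ from $n$ linear measurements $Au$, where $n$ is much smaller than $m$. This can be done when $u$ is \emph{$s$-sparse}, meaning that it has at most $s$ nonzero entries, and $A$ is well chosen. Throughout, $1\le s\le m$. The usual requirement on $A$ is due to Cand\`es and Tao \cite{CT}.

\begin{defn}
A matrix $A\in\R^{n\times m}$ has the \emph{restricted isometry property} (RIP) of order $s$ with constant $\delta\in[0,1)$ if $\bigl|\|Au\|_2^2-\|u\|_2^2\bigr|\le\delta\|u\|_2^2$ for every $s$-sparse $u$.
\end{defn}

A basic example is $n^{-1/2}\Phi$, where $\Phi$ is an $n\times m$ \emph{Bernoulli random matrix}: its entries are independent and equal to $\pm1$ with probability $1/2$ each. The standard proof of its RIP \cite{BDDW} applies a concentration inequality on a finite net of sparse vectors, and then approximates all other sparse vectors by points of the net.

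\subsection{Compressed Sensing with Erasures}

If some measurements are lost, the receiver sees only $A_Tu$, where $A_T$ consists of the rows indexed by some $T\subseteq\{1,\dots,n\}$. Given an erasure ratio $\beta\in[0,1)$, call $T$ \emph{admissible} if $|T^c|\le\beta n$.

\begin{defn}\label{def:srip}
Let $0<\theta\le1\le\omega<2$. We say that $A$ has the \emph{SRIP} of order $s$ and level $[\theta,\omega,\beta]$ if $\theta\|u\|_2^2\le\|A_Tu\|_2^2\le\omega\|u\|_2^2$ whenever $u$ is $s$-sparse and $T$ is admissible.
\end{defn}

Davenport, Laska, Boufounos and Baraniuk \cite{DLBB} studied this kind of robustness under the name of democracy. Voroninski and Xu \cite{VX} proved the SRIP for Gaussian matrices at $\beta=1/2$, and Han and Xu \cite{HX} treated general ratios. For Bernoulli matrices, Lu obtained the following theorem. Write $H(t)=-t\ln t-(1-t)\ln(1-t)$, and let $t_{\pm1}\approx0.0376$ be the solution of $H(t)=(1-t)/6$ in $(0,1/2)$.

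\begin{thm}[{\cite[Theorem 3.6]{Lu}}]\label{thm:lu}
Let $0<\beta<t_{\pm1}$, $0<q<1/2$ and $0<\epsilon<1$, and suppose that
\[
0<\alpha<\min\Bigl\{\frac q3(1-\beta)-H(\beta),\frac1{12}\Bigr\},
\qquad
n>\frac1\alpha\Bigl(s\ln\frac{24em}{\epsilon s}+\ln2\Bigr).
\]
There are positive constants $\tilde\theta_{\epsilon,\beta},\tilde\omega_{\epsilon,\beta},\theta_{\epsilon,\beta},\omega_{\epsilon,\beta}$, depending only on $\beta$ and $\epsilon$, such that each of
\begin{align*}
\tilde\theta_{\epsilon,\beta}\|u\|_2^2&\le\frac1n\|\Phi_Tu\|_2^2\le\tilde\omega_{\epsilon,\beta}\|u\|_2^2,\\
\theta_{\epsilon,\beta}\|u\|_2^2&\le\frac1{|T|}\|\Phi_Tu\|_2^2\le\omega_{\epsilon,\beta}\|u\|_2^2
\end{align*}
holds simultaneously for all $s$-sparse $u$ and all admissible $T$, with probability at least $1-2\bigl(\frac{24em}{\epsilon s}\bigr)^se^{-\alpha n}$.
\end{thm}

The proof in \cite{Lu} uses two concentration inequalities, order statistics, Khinchine's inequality, Stirling's formula and a net. Some of these tools are easy to avoid. The shortest earlier route known to us combines the net argument of \cite{BDDW} with a union bound over row sets, as used for Gaussian frames in \cite{FM,Wang}. After proving tail bounds for a fixed vector, that route still has four steps:
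\begin{enumerate}
\item estimate the number of admissible sets and take a union bound over them;
\item construct a net and estimate its size;
\item extend the upper bound from the net by solving an inequality for the operator norm;
\item use that operator norm bound to extend the lower bound.
\end{enumerate}
The argument of \cite{DLBB} performs the corresponding steps for the enlarged matrix $[I\ \ A]$.

\subsection{Contributions and Organization}

We prove Theorem \ref{thm:lu} with lower constant $1/10$ and upper constant $1.97$ in both normalizations, for all $\beta\le1/20$ and $\alpha\le1/12$. Two observations replace the four steps above.

The first is that the polynomial $1-t+t^2/2$, routinely used to majorize $e^{-t}$, is also at least $1/2$. Each erased row therefore costs at most a factor $2$ in the usual exponential moment computation, and step (1) disappears.

The second is that $\|\Phi y\|_2^2-n\|y\|_2^2$ and $n\|y\|_2^2-\|\Phi_Ty\|_2^2$ are quadratic forms with nonnegative diagonals, because the entries of $\Phi$ are signs. The value of such a form at the center of a ball is at most its average over the ball. One application of Jensen's inequality then replaces steps (2)--(4), and it treats the upper and lower bounds alike.

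Both observations build on earlier ideas. Averaging in place of a net is the PAC-Bayesian method of Audibert and Catoni \cite{AC}. Oliveira \cite{Ol} applied it to quadratic forms, using Gaussian averages. The closest precedent is due to Zhivotovskiy \cite[Proposition 2]{Zh}, who averages a bilinear form over a pair of Euclidean balls to bound singular values, without erasures. Random rounding \cite{KL} exploits mean-zero perturbations in a related way. The polynomial $1-t+t^2/2$ appears, with our scaling, in \cite[Lemma 2.10]{Lu}, and its minimum $1/2$ underlies Catoni's bounded influence function \cite{Ca}. Controlling trimmed sums by truncated sums is also familiar in robust statistics; see \cite{OR}. Our contribution is the combination. The maximum over erasure patterns passes through both steps, and the trace term that needs a separate concentration argument in \cite{Ol} has a favorable sign here and can be dropped.

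Section 2 records a classical moment bound. Section 3 proves the two lemmas and the main results, quoting no theorem from the works above. Section 4 discusses larger erasure ratios and is not needed for Theorem \ref{thm:lu}.

\section{On Sums of Symmetric Bernoulli Random Variables}

The following comparison with a Gaussian is classical; see, for example, \cite{Ach}.

\begin{lem}\label{lem:moments}
Let $x\in\R^m$ be a unit vector and let $X=\sum_jx_j\xi_j$, where the $\xi_j$ are independent uniform signs. Then
\[
\E X^2=1,\qquad \E X^4\le3,\qquad \E e^{\lambda(X^2-1)}\le e^{3\lambda^2/2}\quad(0\le\lambda\le1/6).
\]
\end{lem}

\begin{proof}
Let $G=\sum_jx_jg_j$ with independent standard normal $g_j$, so that $G$ is standard normal. Expand $X^{2k}$ and $G^{2k}$. Monomials with an odd exponent have mean zero. The others have nonnegative coefficients, and $\E\xi_j^{2l}=1\le\E g_j^{2l}$. Hence $\E X^{2k}\le\E G^{2k}$, with equality for $k=1$. This gives the first two claims. Summing the exponential series gives $\E e^{\lambda X^2}\le\E e^{\lambda G^2}=(1-2\lambda)^{-1/2}$, and
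\[
-\lambda-\tfrac12\ln(1-2\lambda)=\int_0^\lambda\frac{2t}{1-2t}\,dt\le\int_0^\lambda3t\,dt=\tfrac32\lambda^2.\qedhere
\]
\end{proof}

\section{Bernoulli Random Matrices under Erasure of a Given Fraction of Rows}

In this section $\Phi$ is an $n\times m$ Bernoulli random matrix, and $\max_T$ runs over all admissible sets.

\subsection{Auxiliary Results}

\begin{lem}[\textbf{all erasure patterns at once}]\label{lem:erase}
For every unit vector $x\in\R^m$,
\[
\E\max_Te^{-\|\Phi_Tx\|_2^2/3}\le2^{\beta n}(5/6)^n.
\]
\end{lem}

\begin{proof}
For $t\ge0$, the polynomial $p(t)=1-t+t^2/2$ satisfies $p(t)\ge e^{-t}$ and $p(t)\ge1/2$. Put $t_i=(\Phi x)_i^2/3$. Using the first bound for $i\in T$ and the second for $i\notin T$, we get
\[
\max_Te^{-\|\Phi_Tx\|_2^2/3}\le2^{\beta n}\prod_{i=1}^np(t_i).
\]
The factors are independent, and $\E p(t_i)\le1-\frac13+\frac3{18}=\frac56$ by Lemma \ref{lem:moments}.
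\end{proof}

\begin{lem}[\textbf{all sparse vectors at once}]\label{lem:average}
Let $D$ be the maximum of finitely many quadratic forms on $\R^m$, which may depend on $\Phi$ and all have nonnegative diagonal coefficients. Suppose that $K\ge0$ and that $\E e^{D(x)}\le e^K$ for every unit vector $x$. Let $0<r<1$ and $t>0$. Then, with probability at least $1-\binom msr^{-s}e^{-t}$,
\[
(1-r)^2D(u)\le K+t\qquad\text{for all $s$-sparse unit vectors $u$.}
\]
\end{lem}

\begin{proof}
For $S\subseteq\{1,\dots,m\}$ with $|S|=s$, let $B_S$ be the closed unit ball of the space of vectors supported in $S$, and let $\mu_S$ be the uniform probability measure on $B_S$. Put
\[
Z=\sum_{|S|=s}\int e^{D}\,d\mu_S.
\]
For a unit vector $x$ and $0\le\rho\le1$, we have $D(\rho x)=\rho^2D(x)$, so Jensen's inequality gives $\E e^{D(\rho x)}\le e^{\rho^2K}\le e^K$. Thus $\E Z\le\binom mse^K$.

Now fix $\Phi$ and a unit vector $u\in B_S$. Among the given forms choose $Q$ with $Q(u)=D(u)$. By symmetry, $z_j$ and $z_jz_k$ $(j\ne k)$ have mean zero under $\mu_S$. Hence
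\[
\int Q\bigl((1-r)u+rz\bigr)\,d\mu_S(z)
=(1-r)^2Q(u)+r^2\sum_{j\in S}Q_{jj}\int z_j^2\,d\mu_S(z)
\ge(1-r)^2D(u).
\]
The ball $(1-r)u+rB_S$ lies in $B_S$ and has $r^s$ times its volume. Since $Q\le D$, Jensen's inequality yields
\[
e^{(1-r)^2D(u)}\le\int e^{D((1-r)u+rz)}\,d\mu_S(z)\le r^{-s}\int e^D\,d\mu_S\le r^{-s}Z.
\]
The right side does not depend on $u$. By Markov's inequality, it exceeds $e^{K+t}$ with probability at most $\binom msr^{-s}e^{-t}$.
\end{proof}

\subsection{Main Results}

In this subsection we fix
\[
0\le\beta\le\frac1{20},\qquad0<\alpha\le\frac1{12},\qquad
\kappa=3\Bigl(\ln\frac65-\alpha-\beta\ln2\Bigr).
\]
Since $\ln(6/5)>0.18$ and $\ln2<0.7$, we have $\kappa>0.54-0.25-0.105=0.185$.

\begin{thm}[\textbf{the SRIP of Bernoulli random matrices}]\label{thm:main}
Let $0<\epsilon<1$. With probability at least $1-2\bigl(\frac{24em}{\epsilon s}\bigr)^se^{-\alpha n}$, all $s$-sparse $u$ and all admissible $T$ satisfy
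\begin{equation}\label{eq:main}
\Bigl(\kappa-\frac\epsilon{12}\Bigr)\|u\|_2^2\le\frac1n\|\Phi_Tu\|_2^2\le(1+3\sqrt\alpha)\|u\|_2^2,
\end{equation}
and consequently
\begin{equation}\label{eq:absolute}
\frac1{10}\|u\|_2^2\le\frac1n\|\Phi_Tu\|_2^2\le\frac1{|T|}\|\Phi_Tu\|_2^2\le1.97\,\|u\|_2^2.
\end{equation}
\end{thm}

\begin{proof}
Put $\lambda=\sqrt{\alpha/3}\le1/6$ and
\[
D_+(y)=\lambda\bigl(\|\Phi y\|_2^2-n\|y\|_2^2\bigr),\qquad
D_-(y)=\frac13\max_T\bigl(n\|y\|_2^2-\|\Phi_Ty\|_2^2\bigr).
\]
The diagonal coefficients of these forms are $0$ and $|T^c|/3$, respectively. By Lemma \ref{lem:moments} and independence of the rows for $D_+$, and by Lemma \ref{lem:erase} for $D_-$, every unit vector $x$ satisfies $\E e^{D_\pm(x)}\le e^{K_\pm}$, where
\[
K_+=\frac{\alpha n}2>0,\qquad K_-=\Bigl(\frac13-\ln\frac65+\beta\ln2\Bigr)n>0.
\]
Apply Lemma \ref{lem:average} to $D_+$ and $D_-$ with $r=\epsilon/24$ and $t=\alpha n$, and use $\binom ms\le(em/s)^s$. With the stated probability, every $s$-sparse unit vector $u$ satisfies
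\begin{equation}\label{eq:two}
(1-r)^2D_+(u)\le\frac{3\alpha n}2,\qquad(1-r)^2D_-(u)\le\frac{(1-\kappa)n}3.
\end{equation}
Let $T$ be admissible and write $W=\|\Phi_Tu\|_2^2/n$. Since $(1-r)^2\ge(23/24)^2>\sqrt3/2$, the first inequality gives
\[
W\le\frac1n\|\Phi u\|_2^2\le1+\frac{3\sqrt{3\alpha}}{2(1-r)^2}\le1+3\sqrt\alpha.
\]
The second gives $(1-r)^2(1-W)\le1-\kappa$, so $W\ge(1-r)^2W\ge\kappa-2r$. This proves \eqref{eq:main} by homogeneity. Finally, \eqref{eq:absolute} follows from $0.185-\frac1{12}>\frac1{10}$, from $0.95n\le|T|\le n$, and from $(1+\sqrt3/2)/0.95<1.97$.
\end{proof}

Since $t_{\pm1}<1/20$, \eqref{eq:absolute} proves both assertions of Theorem \ref{thm:lu} on a single event. The condition on $n$ there only makes the probability bound positive. Our upper constant is also below $2$, as Definition \ref{def:srip} requires.

\begin{rem}\label{rem:constants}
The proof in \cite{Lu} produces explicit constants, which also depend on $\alpha$. Nothing is lost with respect to these. Under the hypotheses of Theorem \ref{thm:lu}, put $\theta_0=\frac12-3(\alpha+H(\beta))/(1-\beta)$ and $\omega_0=1+\sqrt{12\alpha}$. The upper constants in \cite{Lu} satisfy $\tilde\omega_{\epsilon,\beta}\ge\omega_0\ge1+3\sqrt\alpha$ and $\omega_{\epsilon,\beta}\ge2e>1.97$. The larger of the two lower constants is
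\[
\theta_{\epsilon,\beta}=\Bigl(\sqrt{\theta_0}-\frac\epsilon8\sqrt{\frac{\omega_0}{1-\beta}}\Bigr)^2,
\]
where $\epsilon$ is taken small enough for the bracket to be positive. We have $\theta_0\le\kappa$, because $H(\beta)\ge\beta\ln2$ and $3\ln(6/5)>1/2$. As $\sqrt\kappa>0.4$, it follows that
\[
\theta_{\epsilon,\beta}\le\Bigl(\sqrt\kappa-\frac\epsilon8\Bigr)^2
=\kappa-\frac\epsilon8\Bigl(2\sqrt\kappa-\frac\epsilon8\Bigr)\le\kappa-\frac\epsilon{12}.
\]
\end{rem}

For a finite set of vectors the averaging step is unnecessary. By the comparisons just made, the next statement contains \cite[Theorem 3.7]{Lu}.

\begin{thm}[\textbf{robust Johnson--Lindenstrauss lemma}]
Let $p_1,\dots,p_N\in\R^m$. With probability at least $1-N(N-1)e^{-\alpha n}$,
\[
\kappa\|p_j-p_k\|_2^2\le\frac1n\|\Phi_T(p_j-p_k)\|_2^2\le(1+3\sqrt\alpha)\|p_j-p_k\|_2^2
\]
for all $j,k$ and all admissible $T$.
\end{thm}

\begin{proof}
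For a fixed unit vector $u$, Markov's inequality shows that \eqref{eq:two} holds with $r=0$, except with probability at most $2e^{-\alpha n}$. Take a union bound over the at most $\binom N2$ normalized nonzero differences $p_j-p_k$ with $j<k$, and conclude as before.
\end{proof}

\section{Summary and Discussion}

Theorem \ref{thm:lu} has been reduced to a moment comparison, a pointwise bound by a product, and an average over a ball. The restriction $\beta\le1/20$ served only to give fixed constants for all $\alpha\le1/12$ and $\epsilon<1$.

Lu \cite[Section 4]{Lu} asks how large the erasure ratio can be. No sign matrix has the SRIP of order $s\ge2$ at $\beta=1/2$. Indeed, its first two columns are equal on at least half of the rows or opposite on at least half of the rows \cite[Remark 2.3]{VX}. Every smaller ratio is attainable. To see this, we replace the fourth moment in Lemma \ref{lem:erase} by a small-ball estimate, in the spirit of \cite{KM}. The one external input is Szarek's inequality \cite{Sz}: the variable $X$ of Lemma \ref{lem:moments} satisfies $\E|X|\ge1/\sqrt2$.

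\begin{prop}
For every $\beta\in[0,1/2)$ there are $\theta,\alpha,r>0$, depending only on $\beta$, such that $n^{-1/2}\Phi$ has the SRIP of order $s$ and level $[\theta,1.9,\beta]$ with probability at least $1-2\bigl(\frac{em}{rs}\bigr)^se^{-\alpha n}$.
\end{prop}

\begin{proof}
Fix $\gamma\in(\beta,1/2)$ and put $c=1/\sqrt2-\sqrt\gamma\in(0,1)$. By Szarek's inequality and Cauchy--Schwarz,
\[
1/\sqrt2\le\E|X|\le c+\PP(|X|\ge c)^{1/2},
\]
so $\PP(|X|\ge c)\ge\gamma$. Choose $b>0$ so small that $\delta=\gamma(1-e^{-b})-\beta b$ is positive, and put $\nu=b/c^2$. Then $\nu\ge b\ge\delta$, and
\[
\E\max\{e^{-\nu X^2},e^{-b}\}\le1-\gamma(1-e^{-b})\le e^{-\delta-\beta b}.
\]
As in Lemma \ref{lem:erase}, every unit vector $x$ therefore satisfies
\[
\E\max_Te^{-\nu\|\Phi_Tx\|_2^2}\le e^{\beta bn}\,\E\prod_{i=1}^n\max\{e^{-\nu(\Phi x)_i^2},e^{-b}\}\le e^{-\delta n}.
\]
Apply Lemma \ref{lem:average} to $D(y)=\nu\max_T(n\|y\|_2^2-\|\Phi_Ty\|_2^2)$, with $K=(\nu-\delta)n$ and $t=\alpha n$. In the notation of the proof of Theorem \ref{thm:main}, this gives $(1-r)^2(1-W)\le1-(\delta-\alpha)/\nu$, and hence
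\[
W\ge\theta:=\frac{\delta-\alpha}\nu-2r.
\]
Choose $\alpha\le1/12$ and $r<1/24$ small enough that $\theta>0$. The bound $W\le1+3\sqrt\alpha<1.9$ follows from $D_+$ exactly as before, since that part of the proof does not involve $\beta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ach} D. Achlioptas, \emph{Database-friendly random projections: Johnson--Lindenstrauss with binary coins}, J. Comput. System Sci. 66 (2003), 671--687.

\bibitem{AC} J.-Y. Audibert and O. Catoni, \emph{Robust linear least squares regression}, Ann. Statist. 39 (2011), 2766--2794.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, \emph{A simple proof of the restricted isometry property for random matrices}, Constr. Approx. 28 (2008), 253--263.

\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{Ca} O. Catoni, \emph{Challenging the empirical mean and empirical variance: a deviation study}, Ann. Inst. Henri Poincar\'e Probab. Stat. 48 (2012), 1148--1185.

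\bibitem{DLBB} M. A. Davenport, J. N. Laska, P. T. Boufounos and R. G. Baraniuk, \emph{A simple proof that random matrices are democratic}, arXiv:0911.0736.

\bibitem{FM} M. Fickus and D. G. Mixon, \emph{Numerically erasure-robust frames}, Linear Algebra Appl. 437 (2012), 1394--1407.

\bibitem{HX} B. Han and Z. Xu, \emph{Robustness properties of dimensionality reduction with Gaussian random matrices}, arXiv:1501.01695.

\bibitem{KL} B. Klartag and G. V. Livshyts, \emph{The lower bound for Koldobsky's slicing inequality via random rounding}, arXiv:1810.06189.

\bibitem{KM} V. Koltchinskii and S. Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, arXiv:1312.3580.

\bibitem{Lu} R. Lu, \emph{On the strong restricted isometry property of Bernoulli random matrices}, arXiv:1702.01096.

\bibitem{Ol} R. I. Oliveira, \emph{The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903.

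\bibitem{OR} R. I. Oliveira and Z. F. Rico, \emph{Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails}, arXiv:2209.13485.

\bibitem{Sz} S. J. Szarek, \emph{On the best constants in the Khinchin inequality}, Studia Math. 58 (1976), 197--208.

\bibitem{VX} V. Voroninski and Z. Xu, \emph{A strong restricted isometry property, with an application to phaseless compressed sensing}, arXiv:1404.3811.

\bibitem{Wang} Y. Wang, \emph{Random matrices and erasure robust frames}, arXiv:1403.5969.

\bibitem{Zh} N. Zhivotovskiy, \emph{Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle}, arXiv:2108.08198.

\end{thebibliography}

\end{document}
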